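# Implicit Regularization Is Not the Limit of Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common explanation of why ReLU networks generalize without regularization is that gradient descent acts like weight decay with a vanishing coefficient $\lambda$. For linear classifiers this is a theorem, and Poggio et al. [1] use the limit $\lambda\to0$ to carry it over to nonlinear networks. Here we show that it fails for randomly initialized networks with one hidden layer. On an explicit set of $2n+2$ examples, gradient flow with any $\lambda>0$ reaches the global optimum with a constant number of neurons. With $\lambda=0$ we determine the exact asymptotic trade-off between width and margin: at every subexponential width $m\gg\log n$, the best stopping time gives only $1/\sqrt2$ of the maximum margin. We also construct a noiseless, linearly separable distribution on which every small $\lambda>0$ gives zero expected error, while $\lambda=0$ ends at chance level. There the unregularized solution is not a limit of regularized equilibria, stable or not.

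## 1 Introduction

The theory proposed in [1] analyzes gradient descent on the exponential loss by adding weight decay, studying the resulting equilibria, and letting $\lambda\to0$. It suggests three statements:

1. *Equilibria.* The normalized weights of the unregularized network converge to a limit of regularized equilibria.
2. *Early stopping.* A stopping time can take the place of $\lambda$.
3. *Classification.* On low-noise data, explicit regularization is not needed to control the expected classification error.

Later work showed that gradient flow can stop at a poor critical point of the margin. This does not decide the three statements, since weight decay might stop at the same point. We compare the two dynamics on the same data and from the same random initial weights, and find that all three statements fail.

## 2 The regularization puzzle

The equilibria for $\lambda>0$ and the limit directions for $\lambda=0$ solve the same equations, with one multiplier per example. They differ in one respect. With weight decay every multiplier is positive. Without it, only support vectors have positive multipliers.

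The difference looks harmless, because the extra multipliers vanish as $\lambda\to0$. However, whether a ReLU is active depends only on a sign. A well-classified example exerts a finite total force when $\lambda=0$, and an infinite total force for every $\lambda>0$. We show that one such example per class can be worth exponentially many neurons.

## 3 ReLU networks: definitions

Let $\sigma(z)=\max(z,0)$ and
$$f(W;x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad |W|^2=\sum_j(a_j^2+|w_j|^2),\qquad x\in\mathbb R^d.$$
The *sign* of neuron $j$ is the sign of $a_j$. The neuron is *active* on $x$ if $w_j\cdot x>0$. We write $f=f^+-f^-$, where $f^\pm\ge0$ collects the neurons of sign $\pm$. The function $f(W;\cdot)$ is $|W|^2/2$-Lipschitz.

The normalized margin on the training set is
$$\gamma(W)=\frac{\min_x y_xf(W;x)}{(\sum_j a_j^2)^{1/2}(\sum_j|w_j|^2)^{1/2}},$$
and $\gamma^*$ is its supremum over networks of all widths.

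Let $r_x=e^{-y_xf(W;x)}$, summed over copies if $x$ is repeated. Put $L=\sum_xr_x$ and $L_\lambda=L+\frac\lambda2|W|^2$. A *gradient flow* is a locally absolutely continuous solution of $\dot W\in-\partial L_\lambda(W)$, where $\partial$ is the Clarke subdifferential. Solutions exist for all time [2], and our results hold for every solution. For almost every $t$,
$$\dot w_j=a_j\xi_j-\lambda w_j,\qquad \dot a_j=\xi_j\cdot w_j-\lambda a_j,\qquad \xi_j=\sum_xy_xr_x\sigma'_{jx}\,x. \tag{1}$$
Here $\sigma'_{jx}$ is $1$ if $w_j\cdot x>0$, is $0$ if $w_j\cdot x<0$, and lies in $[0,1]$ otherwise. We use three standard facts.

**(F1)** We have $\frac d{dt}L_\lambda=-|\dot W|^2$ almost everywhere. For $\lambda>0$ the flow is therefore bounded. Its limit points are equilibria, because its time shifts have subsequences converging to constant solutions.

**(F2)** The weights $\hat W=e^{\lambda t}W$ obey (1) with the same $\xi_j$ and without the $\lambda$ terms. Hence $\hat a_j^2-|\hat w_j|^2$ is constant [3].

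**(F3)** ([4, 5].) Suppose $\lambda=0$ and $L<1$ at some time. From then on $\log(1/L)/|W|^2$ is nondecreasing. Moreover $L\to0$, $|W|\to\infty$, and $W/|W|$ converges. The limit, rescaled so that $\min_x y_xf(x)=1$, satisfies
$$w_j=a_j\xi_j,\qquad a_j=\xi_j\cdot w_j,\qquad \xi_j=\sum_xy_x\mu_x\sigma'_{jx}\,x, \tag{2}$$
where $\mu_x\ge0$, and $\mu_x=0$ unless $y_xf(x)=1$.

An equilibrium for $\lambda>0$ satisfies (2) with $\mu_x=r_x/\lambda>0$. In either case a nonzero neuron has $|\xi_j|=1$ and $|a_j|=|w_j|$, and
$$|W|^2=2\sum_x\mu_xy_xf(x). \tag{3}$$

**Initialization.** Given $\beta\ge2\sqrt d$, put $\alpha=\sqrt{\beta/m}$ and $s=1/\sqrt{\beta m}$. Independently, each $a_j(0)$ is uniform on $\{\pm\alpha\}$ and each $w_j(0)$ is uniform on $[-s,s]^d$. Since $m\alpha s=1$, the initial function has the mean-field scale, and $\beta$ only sets how that scale is divided between the layers.

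We have $|f(W(0);x)|\le|x|_1$ and $|W(0)|^2\le2\beta$. By (F2), neurons keep their signs and
$$|\hat a_j(t)|\ge\max(|\hat w_j(t)|,\alpha/2). \tag{4}$$

## 4 Linear networks and earlier results

For linear classifiers on separable data, both gradient descent [6] and the regularized minimizers [7] converge in direction to the hard margin solution. Ji, Dudík, Schapire and Telgarsky [8] proved that the two limit directions agree for a wide class of losses.

For homogeneous networks, *global* minimizers of $L_\lambda$ attain the maximum margin as $\lambda\to0$ [9]. For the flows, the following is known.

- Without weight decay one has (F3). Vardi, Shamir and Srebro [10] showed that the limit need not even be a local optimum.
- With small weight decay and large initialization, smooth homogeneous networks reach the same first-order conditions [11].
- When the unregularized flow is bounded, as in regression, the limits $\lambda\to0$ and $t\to\infty$ need not commute [12]. That analysis excludes separable classification.

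Two lines of work are closest to ours. If all examples of a class have strictly positive inner products, and opposite classes have nonpositive ones, the margin is maximized without weight decay [13, 14]. For orthogonal examples and the square loss, Boursier, Bowditch, Englert and Lazić [15] showed that exponential width is needed even with weight decay. Our data lie between these cases.

We take from [15] the idea of counting activation patterns that cannot change. Obtaining a dual constraint from the growth of a neuron follows Chizat and Bach [16], and the duality is that of convex formulations of ReLU networks [17]. Gradient lower bounds at logarithmic width appear in [18]. Data with a weak signal and a memorizable component are common in work on overfitting; see for instance [19].

## 5 Nonlinear dynamics

The comparison has two steps.

(a) With weight decay, the set on which a neuron is active spreads along positive correlations until it covers a whole class. This forces global optimality.

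(b) Without weight decay, it hardly spreads through well-classified examples. The margin is then determined by the best activation patterns present at initialization.

The lemmas are proved in Appendices A and B.

### 5.1 With weight decay

Call a training set *connected* if:

- both labels occur and all inputs are nonzero;
- $y_xy_{x'}\,x\cdot x'\ge0$ for all pairs;
- in each class, the graph that joins $x$ and $x'$ when $x\cdot x'>0$ is connected.

**Lemma 1.** *Let the training set be connected. Suppose that for each label $y$, some neuron has $y\,a_j(0)>|w_j(0)|$ and is initially active on an example of label $y$. Then for every $\lambda>0$, $L_\lambda(W(t))$ converges to the infimum of $L_\lambda$ over networks of all widths. Moreover*
$$\lim_{\lambda\to0}\ \liminf_{t\to\infty}\gamma(W(t))=\gamma^*.$$

For our initialization the hypothesis holds with probability at least $1-2(3/4)^m$, whatever the number of examples.

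### 5.2 Without weight decay

The training set $S_n\subset\mathbb R^{2n}$ consists of:

- the basis vectors $e_1,\dots,e_n$, with label $+1$;
- the basis vectors $e_{n+1},\dots,e_{2n}$, with label $-1$;
- for each label, one more example $h_\pm$, equal to three times the mean of the basis vectors with that label.

The examples $h_\pm$ make $S_n$ connected. We write $w_{ji}=w_j\cdot e_i$.

**Lemma 2.** *On $S_n$, let $\lambda=0$ and $\beta\ge1000\sqrt n$. Suppose each example initially activates at least $m/5$ neurons whose sign is its label. Then $L\to0$ and $\int_0^\infty r_{h_\pm}\,dt<\infty$. Moreover, there is an absolute constant $C$ such that, if the sign of neuron $j$ is the label of $e_i$ and $w_{ji}(0)<-Cs/n$, then $w_{ji}(t)<0$ for all $t$.*

The next lemma, valid for any training set, will show that the flow makes full use of the patterns it does have.

**Lemma 3.** *Let $\lambda=0$, and let the basis vectors $e_i$, $i\in I$, be training inputs. Let $J$ be a nonempty set of neurons, with sets $G_j\subseteq I$ such that each $i\in I$ lies in at least $q|J|$ of them, where $q>0$. Suppose that for some $\kappa>0$, all $j\in J$, all $i\in G_j$ and all $t$,*
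$$w_{ji}(0)>0,\qquad w_{ji}(t)\ge\kappa\Big(w_{ji}(0)+\int_0^t|a_j|r_{e_i}\Big).$$
*Then, with a constant independent of $T$,*
$$\log|W(T)|\ge\kappa\sqrt{q/|I|}\ \sum_{i\in I}\int_0^Tr_{e_i}\,dt-\mathrm{const}.$$

### 5.3 Main result

**Theorem 1.** *Train on $S_n$ with $\beta\ge1000\sqrt n$. Suppose $m/\log n\to\infty$ and $(\log m)/n\to\omega\in[0,\log2]$. Define $q\in[\frac12,1]$ by*
$$\log2+q\log q+(1-q)\log(1-q)=\omega.$$
*For each $\delta>0$, the following hold with probability tending to one.*

1. *For every $\lambda>0$ the flow minimizes $L_\lambda$ globally, and its limiting margin tends to $\gamma^*=1/(2\sqrt n)$ as $\lambda\to0$.*
2. *For $\lambda=0$ the loss tends to zero, and*
$$(\sqrt q-\delta)\gamma^*\le\lim_{t\to\infty}\gamma(W(t))\le\sup_{t\ge0}\gamma(W(t))\le(\sqrt q+\delta)\gamma^*.$$

Subexponential width gives $q=1/2$. In the range of the theorem, reaching 99% of the maximum margin takes about $2^{0.86n}$ neurons, however the stopping time is chosen. With weight decay, Lemma 1 shows that twenty neurons suffice with probability above $0.99$.

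*Proof.* Call $i$ an *own coordinate* of a neuron if the label of $e_i$ is the sign of that neuron. Suppose each neuron has at most $q'n$ positive own coordinates. By Cauchy–Schwarz,
$$2n\min_xy_xf(x)\le\sum_{i=1}^{2n}y_{e_i}f(e_i)\le\sqrt{q'n}\sum_j|a_j||w_j|,\qquad\text{so}\qquad\gamma\le\frac{\sqrt{q'}}{2\sqrt n}. \tag{5}$$
For $q'=1$, equality is attained by $\sigma(\sum_{i\le n}x_i)-\sigma(\sum_{i>n}x_i)$. This gives the value of $\gamma^*$, and part 1 follows from Lemma 1.

*Upper bound.* A neuron has the right sign and is active on a given example with probability $1/4$. By Hoeffding's inequality, the hypothesis of Lemma 2 holds with probability tending to one.

The number of own coordinates of a neuron with $w_{ji}(0)\ge-Cs/n$ is binomial with parameters $n$ and $\frac12+O(1/n)$. Fix $q'>q$. By Chernoff's bound and a union bound, with probability tending to one this number is at most $q'n$ for all $m$ neurons. Lemma 2 then gives (5) at all times.

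*Lower bound.* Fix $0<q'<q$, and let $G_j$ be the set of initially positive own coordinates of neuron $j$. We choose a family $J_y$ for each label $y$.

If $q=1/2$, take all neurons of sign $y$. Otherwise fix $q''$ with $\max(q',\frac12)<q''<q$, and take the neurons of sign $y$ with $|G_j|\ge q''n$. By the binomial large deviation estimate, this family is exponentially large with probability tending to one. Given $J_y$, its sets $G_j$ are independent, and by symmetry each contains a given own coordinate with probability at least $q''$.

In both cases, Hoeffding's inequality shows that with probability tending to one, every own coordinate lies in at least $q'|J_y|$ of the sets. Own coordinates are nondecreasing, so Lemma 3 applies with $\kappa=1$.

Let $\tau=\int_0^TL\,dt$. Since $r_{h_\pm}$ are integrable, the basis vectors of one class contribute at least $\tau/2-\mathrm{const}$ to this integral. Hence
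$$\log|W(T)|\ge\sqrt{q'}\,\gamma^*\tau-\mathrm{const}.$$
On the other hand, (1) gives
$$\frac{d\log|W|}{d\tau}=\frac2{|W|^2}\sum_x\frac{r_x}L\,y_xf(x).$$
The sum equals $\log(1/L)$ plus the entropy of the probabilities $r_x/L$. It is therefore within $\log(2n+2)$ of $\min_x y_xf(x)$. By (F2) and (F3), the right side converges to $\lim\gamma$. Since $|W|\to\infty$, we get $\tau\to\infty$, and so $\lim\gamma\ge\sqrt{q'}\gamma^*$. ∎

### 5.4 Why classification is affected too

One might hope that the classification error is insensitive to this effect. To show that it is not, take an orthonormal basis $e_0,\dots,e_n,g_1,\dots,g_{n^5}$ and put
$$\varepsilon=n^{-11},\qquad h=3e_0+\varepsilon(e_1+\dots+e_n),\qquad u_i=e_i-\tfrac32e_0\quad(1\le i\le n).$$
Under the distribution $P_n$ the two labels are equally likely.

- A positive input is uniform on $\{e_0,\dots,e_n,h\}$.
- A negative input is $g_k+\varepsilon u_i$, with $k$ and $i$ uniform and independent.

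The label is the sign of $x\cdot(e_0+\dots+e_n)$, so there is no label noise.

**Theorem 2.** *Draw $N=n^2$ independent examples from $P_n$ and initialize with $\beta=n^5$. Suppose $m/\log n\to\infty$ and $\log m=o(n)$. The following hold with probability tending to one.*

1. *For every $0<\lambda\le\varepsilon$, every equilibrium that separates the training set has expected classification error $0$. The flow has expected error $0$ for all large $t$.*
2. *For $\lambda=0$ the loss tends to zero, but the expected error is at least $\frac12-o(1)$ for all large $t$.*
3. *The limit direction for $\lambda=0$ is not in the closure of the set of directions of nonzero equilibria with $0<\lambda\le\varepsilon$.*

The proof is in Appendix C. The idea is as follows. With weight decay, $h$ makes all positive neurons merge into one. Its weights on $e_0,\dots,e_n$ are comparable, so it is inactive on every $u_i$.

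Without weight decay, each $e_i$ is handled by about half of the positive neurons, weighted by squared norm, while $e_0$ is handled by all of them. A neuron that handles $e_i$ then puts twice as much weight on it as on $e_0$, and so it is active on $u_i$. On the training set the memorized coordinates $g_k$ hide this response. On new negative examples it decides the prediction.

## 6 A sanity check: the linear network

The failure in Theorem 2 is caused by the nonlinearity. With probability tending to one, the sample contains every positive input, and its negative inputs $z_k=g_k+\varepsilon u_{i(k)}$, $k\in K$, have distinct indices $k$. Consider
$$v=\sum_{i=0}^ne_i-(1-\varepsilon/2)\sum_{k\in K}g_k.$$
Then $v\cdot e_i=1$, $v\cdot z_k=-1$ and $v\cdot h>1$. Also $v+(1-\varepsilon/2)\sum_kz_k$ is a positive combination of the $e_i$. So $v$ is the hard margin solution.

Every negative input in the support of $P_n$ has $v\cdot x\le-\varepsilon/2$. Thus the unregularized *linear* classifier eventually has zero expected error, as the theory of [6] predicts.

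## 7 Discussion

Both examples have the exponential loss and separable, noiseless data, as assumed in [1]. By part 3 of Theorem 2, the argument that lets $\lambda\to0$ cannot be repaired by a finer local analysis. Near the direction selected by the unregularized flow, there may be no regularized equilibrium to linearize around. Theorem 1 measures the cost of omitting weight decay: additional neurons can replace it, but exponentially many are needed.

Several questions remain open.

- We treat one hidden layer and continuous time, and give no bound on the time that weight decay needs.
- The examples use exactly orthogonal inputs, as in one-hot encodings. We do not claim stability under perturbations of the data.
- Theorem 1 covers all stopping times, but Theorem 2 concerns late times. We do not know whether a similar gap in expected error can hold at all stopping times.

# APPENDICES

Throughout, $C$ denotes an absolute constant that may change from line to line.

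## A Analysis: connected data with weight decay

We prove Lemma 1. Repeated examples are listed separately here.

**1. Dynamics.** The flow is bounded, so every $r_x$ stays in a compact subinterval of $(0,\infty)$. Consider the positive neuron given by the hypothesis. By (F2), $\hat a_j\ge\max(|\hat w_j|,\Delta)$ for some $\Delta>0$.

For a positive example $x$, every term of
$$\frac d{dt}\,\hat w_j\cdot x=\hat a_j\sum_{x'}r_{x'}\sigma'_{jx'}\,y_{x'}\,x'\cdot x$$
is nonnegative. So once the neuron is active on a positive example $x'$, it stays active on it. Its preactivation on each neighbor of $x'$ then grows at least linearly. By connectedness, it is active on all positive examples after some time $t_0$.

**2. A dual constraint.** Let $\bar r$ be the limit of $\frac1T\int_0^Tr\,dt$ along a sequence $T\to\infty$. Write $\xi_\pm(r)=\sum_{y_x=\pm1}r_xx$ and $\nu=\xi_+(\bar r)/|\xi_+(\bar r)|$.

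We have $y_x\,\nu\cdot x\ge0$ for all $x$. For $t\ge t_0$ it follows that $\nu\cdot\hat w_j>0$ and
$$\frac d{dt}\,\nu\cdot\hat w_j\ge\hat a_j\,\nu\cdot\xi_+(r)\ge(\nu\cdot\hat w_j)\,\nu\cdot\xi_+(r).$$
Since $\nu\cdot\hat w_j(T)\le e^{\lambda T}\sup_t|W(t)|$, integration gives $|\xi_+(\bar r)|\le\lambda$. By symmetry, $|\xi_-(\bar r)|\le\lambda$.

Inner products within a class are nonnegative, so every partial sum of $\xi_\pm(\bar r)$ also has norm at most $\lambda$. Therefore any neuron $(a,w)$ satisfies
$$a\sum_xy_x\bar r_x\sigma(w\cdot x)\le\lambda|a||w|\le\tfrac\lambda2(a^2+|w|^2).$$
Put $Q(r)=\sum_x(r_x-r_x\log r_x)$. The inequality $e^{-z}\ge r-r\log r-rz$ now gives $L_\lambda(V)\ge Q(\bar r)$ for every network $V$ of any width.

**3. Optimality.** By (1), along the flow
$$L_\lambda(W)=Q(r)-\tfrac14\tfrac d{dt}|W|^2.$$
Average over $[0,T]$. Since $Q$ is concave and $W$ is bounded, $\lim L_\lambda(W(t))\le Q(\bar r)$. With step 2, this proves global optimality.

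**4. The margin.** This step follows [7, 9]. Note that $\gamma^*>0$, since two neurons along the class sums separate the data. Fix $0<\gamma'<\gamma^*$, put $\Lambda=\log(1/\lambda)$, and let $N$ be the number of examples.

Take a network with margin at least $\gamma'$ and equal layer norms, scaled so that $\min_x y_xf(x)=\Lambda$. It has $L_\lambda\le\lambda(N+\Lambda/\gamma')$. So for large $t$ the flow has $L_\lambda\le\lambda B$, where $B=N+1+\Lambda/\gamma'$.

This gives $|W|^2/2\le B$ and $\min_x y_xf(x)\ge\Lambda-\log B$. For small $\lambda$ we obtain $\gamma\ge(\Lambda-\log B)/B$, which tends to $\gamma'$. ∎

## B Analysis: the unregularized flow

### B.1 Proof of Lemma 2

**1. Decay of the loss.** As in Appendix A, a neuron stays active on an example whose label is its sign. Let $h$ denote the example $h_\pm$ with the label of $e_i$, and put $\zeta_i=r_{e_i}+\frac3nr_h$. If $i$ is an own coordinate of neuron $j$, then
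$$\dot w_{ji}=|a_j|\big(\sigma'_{je_i}r_{e_i}+\tfrac3n\sigma'_{jh}r_h\big)\ge0. \tag{6}$$
By (4), the sum of (6) over these $j$ is at least $\alpha m\zeta_i/10$. Cauchy–Schwarz gives
$$|\dot W|\ge\frac{\sqrt\beta}{10}|\zeta|\ge\frac{\sqrt\beta}{10\sqrt{2n}}L.$$
Put $\Phi=\log(L(0)/L)$, so that $\dot\Phi=|\dot W|^2/L$. The ratio $L(0)/n$ lies between two positive absolute constants. We obtain $L\to0$ and
$$\int_0^t|\dot W|\le10\sqrt{\frac{2n}\beta}\,\Phi,\qquad \int_0^t|\zeta|\le\frac{100\sqrt{2n}}\beta\,\Phi\le\frac\Phi2,\qquad \int_0^\infty e^{-2\Phi}\le\frac{200n}{\beta L(0)}\le\frac C\beta.$$

**2. Growth of the weights.** By (1) and (4), $\frac d{dt}|a_j|\le|\zeta||w_j|\le|\zeta||a_j|$. Hence $|a_j|\le\alpha e^{\Phi/2}$. Also
$$s\sum_j|a_j|\le1+s\sqrt m\int_0^t|\dot W|\le1+\frac\Phi6.$$

**3. The total force of $h$.** Let $y$ be the label of $h$, and take means over the indices $i$ with that label. A neuron of sign $y$ has $w_{ji}\ge-s$, so $\sigma(\operatorname{mean}w_{ji})\ge\operatorname{mean}\sigma(w_{ji})-s$. For the other neurons, convexity gives $\sigma(\operatorname{mean}w_{ji})\le\operatorname{mean}\sigma(w_{ji})$. Thus
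$$yf(h)\ge3\operatorname{mean}\,yf(e_i)-3s\sum_j|a_j|.$$
By the inequality of arithmetic and geometric means,
$$r_h\le(L/n)^3e^{3+\Phi/2}\le Ce^{-5\Phi/2}.$$
So $r_h$ is integrable, and $\int_0^\infty|a_j|r_h\le C\alpha/\beta=Cs$.

While $w_{ji}<0$, only the second term of (6) is present. Its integral is at most $Cs/n$, which proves the lemma. ∎

### B.2 Proof of Lemma 3

Put $\rho_i=\int_0^Tr_{e_i}$. Averaging over $J$, we find a neuron $j$ with
$$\sum_{i\in G_j}\rho_i^2\ge q\sum_{i\in I}\rho_i^2\ge\frac q{|I|}\Big(\sum_{i\in I}\rho_i\Big)^2.$$
Let $\nu$ be the unit vector proportional to $(\rho_i)_{i\in G_j}$, and set
$$Y(t)=\sum_{i\in G_j}\nu_i\Big(w_{ji}(0)+\int_0^t|a_j|r_{e_i}\Big).$$
Then $\kappa Y\le|w_j|\le|a_j|$, so $\dot Y\ge\kappa Y\sum_i\nu_ir_{e_i}$. Moreover $Y(0)$ is at least the smallest positive initial weight, which does not depend on $T$. Integrate over $[0,T]$ and use $|W|\ge\kappa Y$. ∎

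## C Analysis: expected error

We prove Theorem 2. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$.

Say that a positive neuron *holds* $e_i$, for $0\le i\le n$, if $w_{ji}(0)>s/n$. Say that a negative neuron holds $g_k$ if $k$ occurs in the sample and $w_j(0)\cdot g_k>s/n$. By union bounds and Hoeffding's inequality, the following hold with probability tending to one, and we assume them from now on.

- **(E1)** All positive inputs occur in the sample. The negative examples are $z_k=g_k+\varepsilon u_{i(k)}$, $k\in K$, with distinct indices $k$, and $i(k)$ takes every value in $\{1,\dots,n\}$.
- **(E2)** Each $e_i$ is held by a fraction $\frac12-o(1)$ or more of the positive neurons. The same is true of each $g_k$, $k\in K$, and the negative neurons. Each of these vectors is held by at least $m/5$ neurons.
- **(E3)** Each neuron has at most $(\frac12+o(1))n$ indices $i$ with $w_{ji}(0)\ge-s/n$.

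### C.1 Dynamics for any $\lambda\ge0$

**1. Positive neurons.** The coordinate $\hat w_{j0}$ is nondecreasing. So are
$$b_k=(w_j(0)-\hat w_j)\cdot g_k\qquad\text{and}\qquad U_i=\hat w_{ji}+\varepsilon\sum_{k:\,i(k)=i}b_k\quad(i\ge1),$$
because
$$\dot b_k=\hat a_j\sigma'_{jz_k}r_{z_k},\qquad \dot U_i=\hat a_j(\sigma'_{je_i}r_{e_i}+\varepsilon\sigma'_{jh}r_h).$$
The quantity $b_k$ grows only when $\hat w_j\cdot z_k\ge0$. That inequality implies $b_k\le2s+\varepsilon\sigma(U_{i(k)})$. The right side is nondecreasing, so this bound holds at all times. Therefore
$$\hat w_{ji}\ge U_i-\varepsilon N\big(2s+\varepsilon\sigma(U_i)\big)\ge-2s.$$
If the neuron holds $e_i$, then $U_i>s/n$, and the same inequality gives $\hat w_{ji}\ge(1-\frac1n)U_i>0$. Hence
$$\hat w_{ji}(t)\ge\big(1-\tfrac1n\big)\Big(w_{ji}(0)+\int_0^t\hat a_jr_{e_i}\Big). \tag{7}$$
By monotonicity, (7) is also true for a neuron that holds $e_0$. Such a neuron stays active on $h$, since $\hat w_j\cdot h\ge3s/n-2\varepsilon ns>0$.

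**2. Negative neurons.** Here $\hat w_{j0}$ is nonincreasing and $\hat w_j\cdot g_k$ is nondecreasing. When $\hat w_{ji}\ge0$, we have $\hat w_j\cdot u_i\ge-\frac32s$. When $\hat w_{ji}<0$, the quantity $\hat w_j\cdot u_i$ is nondecreasing, because $e_0\cdot u_i<0$, $h\cdot u_i<0$ and $z_k\cdot u_i>0$.

So $\hat w_j\cdot u_i\ge-\frac52s$ at all times, and a neuron that holds $g_k$ stays active on $z_k$.

**3. The gradient.** Let $\chi_j$ be the sum of the basis vectors held by neuron $j$, so that $|\chi_j|\le\sqrt N$. Steps 1 and 2 and (E2) give
$$\sum_j\operatorname{sign}(a_j)\,\chi_j\cdot\xi_j\ge\frac m5L-\varepsilon mL\ge\frac m6L.$$
By Cauchy–Schwarz, $\sum_j|\xi_j|^2\ge mL^2/(36N)$. With (1) and (4), this yields
$$|\dot W+\lambda W|\ge e^{-\lambda t}cL,\qquad c=\tfrac1{12}\sqrt{\beta/N}=\tfrac1{12}n^{3/2}. \tag{8}$$
Note also that $e^{-4}N\le L(0)\le e^4N$.

### C.2 Critical points

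On this sample, (2) reads
$$\begin{aligned}
w_{j0}&=a_j\Big(\sigma'_{je_0}\mu_{e_0}+3\sigma'_{jh}\mu_h+\tfrac32\varepsilon\sum_k\sigma'_{jz_k}\mu_{z_k}\Big),\\
w_{ji}&=a_j\Big(\sigma'_{je_i}\mu_{e_i}+\varepsilon\sigma'_{jh}\mu_h-\varepsilon\sum_{k:\,i(k)=i}\sigma'_{jz_k}\mu_{z_k}\Big)\qquad(i\ge1),\\
w_j\cdot g_k&=-a_j\sigma'_{jz_k}\mu_{z_k}\qquad(k\in K).
\end{aligned}\tag{9}$$
Put $M=\sum_k\mu_{z_k}$. We record three consequences.

(i) For $k\notin K$, all $w_j\cdot g_k$ vanish. Thus $f(g_k+\varepsilon u_i)=\varepsilon f(u_i)$.

(ii) A negative neuron has $w_{j0}\le0$ and $w_{ji}\le\varepsilon M|a_j|$. Thus $f^-(e_0)=0$ and $f^-(e_i)\le\varepsilon M|W|^2$.

(iii) If all $\mu_{z_k}>0$, then every positive neuron has $w_{j0}>0$.

To see (iii), suppose $w_{j0}=0$. By (9), all $\sigma'_{jz_k}$ vanish, so $w_j$ is a nonzero nonnegative combination of $e_1,\dots,e_n$. By (E1) the neuron is then active on some $z_k$, a contradiction.

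### C.3 Regularization

Let $0<\lambda\le\varepsilon$ and $\Lambda=\log(1/\lambda)$.

**1. The flow separates the data.** Since $L_\lambda(0)\le CN$, (F1) gives $|W|\le C\sqrt\beta$ on $[0,1]$. It also gives a time in $[0,1]$ at which (8) holds and $|\dot W|\le Cn$. At that time $L=O(n^{-1/2})$, so $L_\lambda<1/2$.

Hence every limit point is an equilibrium that separates the training set. The support of $P_n$ is finite, so it suffices to show that every such equilibrium has $y_xf(x)>0$ on the whole support. Fix one. All its multipliers are positive.

**2. The positive neurons merge.** For a positive neuron, (9) gives $\sum_{i\ge1}w_{ji}\ge-\frac23w_{j0}$. By (iii), the neuron is active on $e_0$ and on $h$.

Suppose $w_{ji}\le0$. Then $w_j\cdot z_k<0$ whenever $i(k)=i$, and (9) gives $w_{ji}\ge a_j\varepsilon\mu_h>0$, a contradiction. So the neuron is active on all positive examples.

Equation (2) now says that $\xi_j=w_j/a_j$ minimizes the strongly convex function
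$$\xi\mapsto\tfrac12\Big|\xi-\sum_{y_x=1}\mu_xx\Big|^2+\sum_k\mu_{z_k}\sigma(\xi\cdot z_k).$$
All positive neurons therefore share the same $\xi$. Thus $f^+(x)=\sigma(v\cdot x)$, where $v=\xi\sum_{a_j>0}a_j^2$.

**3. Bounds.** Some negative neuron is active on $z_k$, and it has $|\xi_j|=1$. So $\mu_{z_k}\le1$ and $M\le N$. From $|\xi|=1$ and (9), we get $\mu_{e_0},\mu_h\le1$ and $\mu_{e_i}\le2$.

Every example therefore has $y_xf(x)\ge\Lambda-\log2$. Since $ze^{-z}$ decreases for $z\ge1$, (3) gives $|W|^2\le4N\Lambda$.

**4. Predictions.** Write $v_i=v\cdot e_i$, and suppose $v\cdot u_i>0$. Then $v_i>\frac32v_0\ge\frac32(\Lambda-\log2)$. By (ii), $f(e_i)\ge1.4\Lambda$, and so $\mu_{e_i}\le N\lambda^{0.4}\le n^{-2.4}$. But then (9) gives
$$v_i\le4N\Lambda\,(n^{-2.4}+\varepsilon)=o(\Lambda),$$
a contradiction. Hence $f^+(u_i)=0$ for every $i$.

Next take a negative neuron that is active on some $z_k$. By (9), $-w_{j0}>3|a_j|\sigma'_{jh}\mu_h$. Also $w_{ji}\ge-\varepsilon|a_j|\sigma'_{jh}\mu_h$, because $\sigma'_{je_i}=0$ if $w_{ji}<0$. So $w_j\cdot u_i>0$, and $f(u_i)<0$.

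By (i), every negative input with $k\notin K$ is classified correctly. For $k\in K$,
$$f(g_k+\varepsilon u_i)\le f(z_k)+\varepsilon|W|^2<0.$$
All positive inputs are in the training set. This proves part 1.

### C.4 No regularization

**1. The total force of $h$.** Put $\Phi=\log(L(0)/L)$. By (8) and (F1),
$$L\to0,\qquad\int_0^\infty L^2\le L(0)/c^2,\qquad\dot\Phi\ge c|\dot W|\ge c^2L.$$
Since $\frac d{dt}|a_j|\le4L|a_j|$, we have $|a_j|\le\alpha e^{4\Phi/c^2}\le\alpha(L(0)/L)^{1/2}$.

Until $L=1/e$, we have $|W|\le\sqrt{2\beta}+\Phi/c\le2\sqrt\beta$. After that time (F3) applies. So at all times
$$|W|^2\le4\beta\max(1,\log(1/L)). \tag{10}$$
Now $f(h)\ge3f(e_0)-\varepsilon\sqrt n\,|W|^2/2$, so (10) gives $r_h\le NL^3\max(\sqrt e,L^{-1/2})$. It follows that $r_h$ is integrable and that
$$\varepsilon\int_0^\infty|a_j|r_h\le C\varepsilon\alpha NL(0)\int_0^\infty L^2\le C\varepsilon N^4s<s/n.$$
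For $i\ge1$, a positive neuron has $\dot w_{ji}\le\varepsilon a_jr_h$ while $w_{ji}<0$. By (E3), it is never active on more than $(\frac12+o(1))n$ of the $e_i$.

**2. The limit.** From here on, weights without a time argument denote the rescaled limit in (F3). By (10) and (3), $|W|^2\le4\beta$ and $M\le2\beta$. Recall that $\varepsilon\beta^2=1/n$.

Since $f(h)\ge3-o(1)$, we have $\mu_h=0$. All other multipliers are positive. Indeed, by (9), $\mu_{z_k}=0$ would give $|f(z_k)|=O(\varepsilon\beta)$, and $\mu_{e_i}=0$ would give $f(e_i)\le O(1/n)$.

So $f(e_i)=1$ for $0\le i\le n$. By (ii), $f^+(e_0)=1$ and $1\le f^+(e_i)\le1+O(1/n)$.

A negative neuron has either $w_{j0}=0$ or $\sigma'_{je_0}=0$. In both cases $|w_{j0}|\le\frac32\varepsilon M|a_j|$. With (ii), this gives $f^-(u_i)=O(1/n)$.

Define
$$A=\sum_{a_j>0}a_j^2,\qquad\theta_i=\frac1A\sum_{a_j>0,\ w_{ji}>0}a_j^2\in(0,1].$$
By (iii) and (9), every positive neuron has $\mu_{e_0}\le w_{j0}/a_j\le\mu_{e_0}+\frac32\varepsilon M$. In particular $A\mu_{e_0}\le f^+(e_0)=1$. Keeping in $f^+(u_i)$ only the neurons with $w_{ji}>0$, we obtain
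$$f(u_i)\ge1-\tfrac32\theta_i-O(1/n). \tag{11}$$

**3. The size of $A$.** Let $A(t)$ be the sum of $a_j(t)^2$ over the positive neurons. By (1),
$$\tfrac12\tfrac d{dt}\log A(t)\le\sum_{y_x=1}r_x\,\frac{f^+(W(t);x)}{A(t)}.$$
The ratios converge to $f^+(x)/A$, and $r_h$ is integrable. Also $A(t)/|W(t)|^2$ has a positive limit. Hence
$$\log|W(T)|\le\frac{1+O(1/n)}A\sum_{i=0}^n\int_0^Tr_{e_i}\,dt+\mathrm{const}.$$
In particular, the sum of integrals diverges as $T\to\infty$.

By (7) and (E2), Lemma 3 applies to the positive neurons. It gives the reverse inequality with coefficient $(1-o(1))/\sqrt{2n}$. Therefore $A^2\le(2+o(1))n$.

**4. Predictions.** By Cauchy–Schwarz,
$$1\le f^+(e_i)^2\le A\theta_i\sum_{a_j>0}w_{ji}^2.$$
Divide by $\theta_i$, sum over $1\le i\le n$, and use $|w_j|=a_j$. This gives $\sum_i1/\theta_i\le A^2\le(2+o(1))n$. Step 1 gives $\sum_i\theta_i\le(\frac12+o(1))n$. Consequently
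$$\sum_{i=1}^n\frac{(2\theta_i-1)^2}{\theta_i}=\sum_{i=1}^n\Big(4\theta_i-4+\frac1{\theta_i}\Big)=o(n).$$
Thus $\theta_i\le0.6$ for all but $o(n)$ indices, and for these (11) gives $f(u_i)>0$.

By (i), and since $|K|\le n^2=o(n^5)$, the limit is strictly positive on a fraction $1-o(1)$ of the negative inputs. By convergence in direction, so is $f(W(t);\cdot)$ for all large $t$. This proves part 2.

Finally, every network whose direction is close enough to the limit separates the training set and misclassifies these same inputs. By part 1, it is not an equilibrium for any $0<\lambda\le\varepsilon$. This proves part 3. ∎
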